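# A Short Proof of the Regret Bound for Q-Learning with Partial Dynamics Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for episodic Q-learning are usually proved by expanding the updates over all past episodes and carrying the errors backward through the horizon. Alharbi, Roozbehani, and Dahleh took this route for systems of the form $S_{h+1}=f(S_h,A_h)+W_h$ in which $f$ is known to within $\zeta/2$. Their main theorem bounds the regret of the algorithm UCB-f by $\tilde{\mathcal O}(\sqrt{H^6T}+L\zeta HT)$, where $H$ is the episode length, $T$ is the number of steps, and $L$ is the Lipschitz constant of the optimal value functions. We give a short proof for the same algorithm under the same assumptions. In a maximum norm whose weights are matched to the learning rate, the errors of all $H$ steps obey one scalar inequality, and that inequality telescopes. The only outside result used is Hoeffding's inequality. The proof also covers every smaller nonnegative bonus, and a few more lines remove the logarithm of the number of episodes from the bound.

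## 1 Introduction

**Motivations.** An agent that knows how its actions move a system can recover the disturbance from one observed transition and replay it at every state-action pair. Alharbi, Roozbehani, and Dahleh (2024), hereafter ARD, showed that this remains useful when the agent's model is inexact: the regret depends only logarithmically on the numbers of states and actions. Their proof rests on a sharp estimate for the learning-rate weights, followed by three backward inductions over the horizon. These establish optimism, bound the estimation error, and bound the loss of the policy. The algorithm itself is very simple, which suggests a question:

> *Can its regret bound be read off from a single update?*

**Systems of Interest.** We work in the setting of ARD, a finite episodic Markov decision process (MDP) with known rewards and transitions

$$S_{h+1}=f(S_h,A_h)+W_h. \tag{1}$$

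The agent holds an approximation $\hat f$ of $f$ and does not know the law of $W_h$.

**Contributions.** We answer the question by comparing the algorithm with a copy of itself that is given the optimal value function.

- We prove the main theorem of ARD (their Theorem 1) at full strength, with explicit constants. The propagation of errors is handled by one telescoping sum.
- The proof uses only an upper bound on the bonus. The bonus may therefore be zero, in which case the agent needs to know neither $L$ nor $\zeta$.
- A short convexity argument gives their policy guarantee (their Theorem 2) and removes the factor $\sqrt{\log K}$ from the regret over $K$ episodes.

Table 1 compares our proof with that of ARD and with the simplest related argument we know.

| Ingredient | ARD | Gong and Simchi-Levi | This paper |
|---|---|---|---|
| Expansion of the error over past value estimates | yes | yes | no |
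| Sharp estimate for weighted sums of $1/\sqrt i$ | yes | yes | no |
| Induction over the horizon for optimism | yes | no | no |
| Induction over the horizon for the error | yes | yes | no |
| Hoeffding-type concentration | yes | yes | yes |
| Bound on the loss of a greedy policy | yes | yes | yes |

*Table 1: Ingredients of three proofs of $\tilde{\mathcal O}(\sqrt{H^6T})$ regret. The argument of Gong and Simchi-Levi (2020, Section 5) treats exact dynamics and no bonus.*

## 2 Related Literature

The only proof of the full theorem that we know is ARD's own. We review the nearest results and the ideas we borrow.

**RL with Observed Disturbances.** Gong and Simchi-Levi (2020) analyze Full-Q-Learning, which is essentially UCB-f with an exact model and no bonus. Their $\tilde{\mathcal O}(\sqrt{H^6T})$ argument already avoids optimism, by bounding the error on both sides and then bounding the loss of a greedy policy. We follow that plan, but replace their analysis of the error. They also state a sharper $\tilde{\mathcal O}(\sqrt{H^4T})$ bound, and Maran, Salaorni, and Restelli (2026) state a corresponding bound for Markovian exogenous states. Neither result allows model error. Wan et al. (2024) and Liang et al. (2026) show for other algorithms that exploration is unnecessary when the exogenous inputs are observed.

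**Contractive Stochastic Approximation.** Weighted maximum norms and auxiliary noise sequences are classical tools for Q-learning (Tsitsiklis 1994; see also Qu and Wierman 2020). Our closest antecedent in method is Wainwright (2019). Up to centering and initialization, our comparison sequence is his auxiliary process. Our Lemma 1 is an episodic counterpart of his Corollary 1, which he derives from a sandwich theorem for monotone operators on cones. Here the triangle inequality suffices. What we add is the observation that UCB-f, including its bonus, truncation, and trajectory-dependent model error, fits this scheme with contraction factor $H/(H+1)$, and that the recursion then telescopes exactly.

**Episodic Q-Learning.** The learning rate comes from Jin et al. (2018), as does the bound on squared weights that we reprove in Lemma 2. The passage from Q-value error to policy loss is standard (Singh and Yee 1994; Kakade and Langford 2002), and we reprove it too.

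## 3 Preliminaries

The states are $\mathcal S=\{1,\dots,S\}$, there are $A$ actions, and each episode has $H$ steps. The rewards $r_h(s,a)\in[0,1]$ are deterministic and known. Transitions follow (1), where $f(s,a)+W_h$ takes values in $\mathcal S$ and $W_h$ is drawn independently of the past from a law that depends only on $h$.

We write $V_h^\pi$ for the value function of a policy $\pi$. The optimal value functions take values in $[0,H]$ and satisfy $V^\star_{H+1}=0$ and

$$Q_h^\star(s,a)=r_h(s,a)+\mathbb E\,V_{h+1}^\star\big(f(s,a)+W_h\big),\qquad V_h^\star(s)=\max_aQ_h^\star(s,a). \tag{2}$$

A policy is $\epsilon$-optimal if $V_1^\star-V_1^\pi\le\epsilon$ at every state.

The agent plays $K$ episodes, and $T=HK$. In episode $k$ it follows a policy $\pi^k$, and $s_h^k,a_h^k,w_h^k$ denote the state, action, and disturbance at step $h$. Its regret is

$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$

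To exclude trivial cases, we take $A,K\ge2$.

We use one published result.

**Hoeffding's inequality** (Hoeffding 1963). *If $X_1,\dots,X_m\in[0,H]$ are independent and $\lambda_1,\dots,\lambda_m$ are deterministic, then for $t>0$,*

$$\Pr\Big(\Big|\sum_i\lambda_i(X_i-\mathbb EX_i)\Big|>t\Big)\le2\exp\Big(-\frac{2t^2}{H^2\sum_i\lambda_i^2}\Big).$$

## 4 Main Results

We first recall the algorithm and then state its guarantees.

### 4.1 Algorithm

**Algorithm 1 (UCB-f, due to ARD).** Set $Q_h^1\equiv H$ and $\alpha_k=\frac{H+1}{H+k}$. Throughout, $V_h^k(s)=\min\{H,\max_aQ_h^k(s,a)\}$ and $V_{H+1}^k=0$. In episode $k$, follow a policy $\pi^k$ that is greedy for $Q^k$. After step $h$, for every pair $(s,a)$, compute

$$s'=\hat f(s,a)+s_{h+1}^k-\hat f(s_h^k,a_h^k),$$

$$Q_h^{k+1}(s,a)=(1-\alpha_k)Q_h^k(s,a)+\alpha_k\big[r_h(s,a)+V_{h+1}^k(s')+b_k\big]. \tag{3}$$

Here $b_k$ is the bonus. ARD treat $s'$ as a state. If it falls outside $\mathcal S$, we move it to the nearest endpoint, which brings it closer to every state.

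### 4.2 Sample Complexity

The assumptions are those of ARD:

$$\|\hat f-f\|_\infty\le\zeta/2,\qquad |V_h^\star(x)-V_h^\star(y)|\le L|x-y|\quad\text{for all }h,x,y. \tag{4}$$

**Theorem 1.** *Assume (4). Let $p\in(0,1)$ and $c\ge0$, and suppose that*

$$0\le b_k\le c\sqrt{H^3\log(SAH/p)/k}+L\zeta\quad\text{for all }k.$$

*Put $\ell=\log(2SAHK/p)$. With probability at least $1-p$, Algorithm 1 satisfies*

$$\operatorname{Regret}(K)\le60(1+c)\sqrt{H^6T\ell}+24L\zeta HT.$$

The largest bonus allowed here is the one ARD use. Both $\log(SAH/p)$ and $\log K$ are at least $\log2$, so $\ell\le5\iota$ for their factor $\iota=\log(SAH/p)\log K$. Theorem 1 therefore contains their bound $\mathcal O(\sqrt{H^6T\iota}+L\zeta HT)$.

The logarithm need not depend on $K$ at all.

**Theorem 2.** *Under the same assumptions, put $\ell_0=2\log(3SAH/p)$. For each fixed $k$, with probability at least $1-p$, the policy $\pi^k$ is $\big(30(1+c)\sqrt{H^7\ell_0/k}+24L\zeta H^2\big)$-optimal. Moreover, Theorem 1 holds with $\ell_0$ in place of $\ell$.*

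Thus $\mathcal O(H^7\log(SAH/p)/\epsilon^2)$ episodes yield an $(\epsilon+\mathcal O(L\zeta H^2))$-optimal policy, which is Theorem 2 of ARD.

## 5 Proofs

This section contains the complete proof of Theorem 1. The extra step for Theorem 2 is in the appendix.

### 5.1 Decomposition of $Q^k-Q^\star$

For the analysis, run the update with the true dynamics, the optimal values, and no bonus. That is, set $\bar Q^1=Q^1$ and

$$\bar Q_h^{k+1}(s,a)=(1-\alpha_k)\bar Q_h^k(s,a)+\alpha_k\big[r_h(s,a)+V_{h+1}^\star\big(f(s,a)+w_h^k\big)\big]. \tag{5}$$

Let $\gamma=H/(H+1)$, and measure Q-tables in the norm

$$\|X\|=\max_{h,s,a}\gamma^{H-h}|X_h(s,a)|.$$

Since $\gamma^H\ge1/e$, we have $\|X\|\le\|X\|_\infty\le3\|X\|$. Split the error as

$$\|Q^k-Q^\star\|\le D_k+N_k,\qquad D_k=\|Q^k-\bar Q^k\|,\quad N_k=\|\bar Q^k-Q^\star\|.$$

### 5.2 Convergence of the Two Errors

The bound on $D_k$ holds on every sample path.

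**Lemma 1.** *For every $k\ge1$,*

$$D_k\le\frac{2H}{k}\sum_{i<k}(N_i+L\zeta+b_i).$$

*Proof.* The state $s'$ in (3) lies within $\zeta$ of $f(s,a)+w_h^k$, because their difference, before any move to an endpoint, is $(\hat f-f)(s,a)-(\hat f-f)(s_h^k,a_h^k)$. By (4), the brackets in (3) and (5) therefore differ by at most

$$\big|(V_{h+1}^k-V_{h+1}^\star)(s')\big|+L\zeta+b_k.$$

The first term vanishes for $h=H$. For $h<H$ it is at most $\max_{a'}|(Q_{h+1}^k-Q_{h+1}^\star)(s',a')|$, since maximization and truncation at $H$ are nonexpansive and $V^\star_{h+1}\le H$. The weight of step $h$ is $\gamma$ times that of step $h+1$, so subtracting (5) from (3) gives

$$D_{k+1}\le(1-\alpha_k)D_k+\alpha_k\big[\gamma(D_k+N_k)+L\zeta+b_k\big].$$

Multiply by $H+k$. Since $(H+k)(1-\alpha_k)=k-1$ and $(H+k)\alpha_k\gamma=H$,

$$(H+k)D_{k+1}\le(H+k-1)D_k+(H+1)(N_k+L\zeta+b_k). \tag{6}$$

This telescopes from $D_1=0$, and $\frac{H+1}{H+k-1}\le\frac{2H}{k}$. ∎

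The remaining error $N_k$ is that of an average of independent samples.

**Lemma 2.** *For every $k\ge1$ and $u\ge1$,*

$$\Pr\big(N_k>\sqrt{H^3u/k}\big)\le2SAHe^{-u}.$$

*Proof.* Since $N_1\le H$, we may assume $k\ge2$. Fix $(h,s,a)$. The brackets in (5) are independent across episodes, lie in $[0,H]$, and have mean $Q_h^\star(s,a)$ by (2). As $\alpha_1=1$, the value $\bar Q_h^k(s,a)$ is a convex combination of the first $k-1$ brackets, with deterministic weights $\lambda_i$.

The weights increase with $i$, because $\lambda_i/\lambda_{i+1}=\alpha_i(1-\alpha_{i+1})/\alpha_{i+1}=i/(H+i)$. Hence

$$\sum_i\lambda_i^2\le\max_i\lambda_i=\alpha_{k-1}\le2H/k.$$

Apply Hoeffding's inequality with $t=\sqrt{H^3u/k}$ and take a union bound over $(h,s,a)$. ∎

### 5.3 Regret

*Proof of Theorem 1.* Fix the policy $\pi^k$ and follow it from a state $s$. By (2), the expected sum of the $H$ gaps $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$ telescopes to $(V_1^\star-V_1^{\pi^k})(s)$. Each gap is at most $2\|Q^k-Q^\star\|_\infty$, because $a_h$ maximizes $Q_h^k(s_h,\cdot)$. With Lemma 1, this gives

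$$\big(V_1^\star-V_1^{\pi^k}\big)(s)\le6H(N_k+D_k)\le6HN_k+\frac{12H^2}{k}\sum_{i<k}(N_i+L\zeta+b_i). \tag{7}$$

By Lemma 2 with $u=\ell$ and a union bound, with probability at least $1-p$ we have $N_i\le\sqrt{H^3\ell/i}$ for all $i\le K$. Insert this and $b_i\le c\sqrt{H^3\ell/i}+L\zeta$ into (7), and use $\sum_{i\le k}i^{-1/2}\le2\sqrt k$. For all $s$ and all $k\le K$,

$$\big(V_1^\star-V_1^{\pi^k}\big)(s)\le30(1+c)\sqrt{H^7\ell/k}+24L\zeta H^2. \tag{8}$$

Take $s=s_1^k$, sum over $k\le K$, and substitute $T=HK$. ∎

## 6 Discussion

**Dependence Between Samples.** ARD distinguish their algorithm from synchronous Q-learning, in which every pair receives its own independent sample. This difference does not affect our proof, since Lemma 2 treats one pair at a time. The model error does depend on the agent's trajectory, but it enters only in Lemma 1, which involves no probability.

**Role of the Bonus.** A proof by optimism needs the bonus to dominate the noise in every episode. The appendix of ARD asserts this for all $k$ after a union bound over $(s,a,h)$ only, and extending that union bound over $k$ would put $\log K$ into the bonus. Our argument treats the bonus as one more error term, so it applies to the bonus exactly as they state it. We make no claim that the iterates are optimistic.

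**Online Estimators.** Suppose episode $i$ uses its own model, with $\|\hat f_i-f\|_\infty\le\zeta_i/2$. Lemma 1 then holds with $\zeta_i$ in place of $\zeta$. If $\zeta_i=\mathcal O(\sqrt{d/i})$ and the bonus uses $\zeta_i$ as well, (7) gives regret $\tilde{\mathcal O}(\sqrt{H^6T}+L\sqrt{H^3dT})$. A separate result of ARD, their Theorem 3, states the smaller second term $L\sqrt{HdT}$. Its proof refers back to their fixed-model argument, which as far as we can see also yields $L\sqrt{H^3dT}$. We do not claim the smaller term.

## 7 Conclusion

We proved the regret bound of UCB-f from the one-step inequality (6), Hoeffding's inequality, and the standard bound on the loss of a greedy policy. The learning rate $(H+1)/(H+k)$ and the weight ratio $H/(H+1)$ together make (6) telescope, which replaces the step-by-step analysis of the horizon. The proof leaves the powers of $H$ unchanged, and we have not addressed whether they can be lowered for UCB-f.

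## Appendix: Proof of Theorem 2

We replace the union bound over episodes by convexity. Put $Z_i=N_i\sqrt{i/H^3}$. Lemma 2 gives $\Pr(Z_i^2>u)\le2SAHe^{-u}$ for $u\ge1$. The same bound holds for $0\le u<1$, where its right side exceeds $1$. Thus

$$\mathbb E\,e^{Z_i^2/2}=1+\frac12\int_0^\infty e^{u/2}\Pr(Z_i^2>u)\,du\le1+2SAH\le3SAH.$$

The function $z\mapsto e^{z^2/2}$ is convex, so any deterministic convex combination $Z$ of the $Z_i$ also satisfies $\mathbb E\,e^{Z^2/2}\le3SAH$. Markov's inequality gives $\Pr(Z>\sqrt{\ell_0})\le p$. After rescaling, this says that for any fixed coefficients $\rho_i\ge0$, with probability at least $1-p$,

$$\sum_i\rho_iN_i\le\sum_i\rho_i\sqrt{H^3\ell_0/i}. \tag{9}$$

The $N_i$ enter the right side of (7) through one such combination, which does not depend on $s$. Applying (9) to it gives (8) for the chosen $k$ and all $s$, with $\ell_0$ in place of $\ell$. This is the first claim. For the second, sum (7) over $k\le K$ at $s=s_1^k$ and then apply (9) once to the resulting combination. ∎
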